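# Exact Minimax Tracking for Streaming Regression: A Closed-Form Window Law and a Self-Calibrating Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator that follows a moving regression target pays for old data in lag and for discarded data in variance. We determine the smallest total cost that any method can achieve. With $D$ random features, noise variance $\sigma^2$, and a target that moves at most $\nu$ per step, the minimax time-averaged excess risk is
$$(1+o(1))\Big[\min_{\omega>0}\;e^{4D\omega/(3\pi)}\Big(\sigma^2+\frac{\nu^2}{\omega^2}\Big)-\sigma^2\Big]$$
as $D\to\infty$. The law is uniform in $\nu$ and $\sigma$, and it includes noiseless streams. It rests on a transfer theorem that turns a scalar forgetting window into an anchored ridge filter at an explicit multiplicative price. The same theorem gives the optimal risk for every drift spectrum. One filter attains that risk on individual bounded paths without knowing the spectrum or the noise level. For stationary Gaussian drift, the formula is the limiting steady-state error of the Kalman–Wiener filter with random regressors.

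**Keywords:** streaming regression, minimax tracking, forgetting window, anchored ridge, Kalman filter

## 1 Introduction

How accurately can a drifting linear model be tracked? Singh (2026) studies this question for prior-anchored ridge regression with exponential forgetting. In that paper's mean-field model, with a weak anchor and forgetting rate $\omega$, the prediction error is to leading order
$$\sigma^2\Big(1+\frac{D\omega}{2}\Big)+\frac{\nu^2}{\omega^2}.\tag{1}$$
Minimizing (1) gives a cube-root window, which the method then calibrates from residuals.

The mean-field model requires $\zeta=D\omega$ to be small, while the experiments of that paper reach $\zeta=6.4$. Its random-matrix correction treats a target that does not move. The analysis also concerns a single family of estimators. It therefore leaves open what the best window law is, what it becomes when the target moves appreciably within $D$ samples, and whether self-calibration can reach it.

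We answer all three questions. The exact law closely resembles (1). The coefficient $1/2$ becomes $4/(3\pi)$, the variance factor becomes an exponential, and that factor multiplies the lag as well as the noise.

*Contributions.*

1. *A transfer theorem.* A scalar window $g$ defines a ridge filter for the regression stream. On every deterministic path, its prediction error is at most $e^{\kappa(g)+o(1)}$ times the noise plus the scalar lag, with $\kappa(g)$ explicit (Theorem 2).
2. *The minimax window law.* We find the minimax risk under a speed limit, over all causal predictors, with its exact constant and with no scaling assumption on $\nu$ or $\sigma$ (Theorem 3).
3. *A spectral law, attained without tuning.* We find the optimal risk for every drift spectrum and give one filter that attains it for all spectra (Theorem 5). Exact laws for every order of smoothness follow (Corollary 6).

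## 2 Related Work

*Forgetting and state space.* The balance between lag and misadjustment goes back to Widrow et al. (1976), and Guo and Ljung (1995) give a general small-gain theory. Lindbom et al. (2001) pass least-mean-squares (LMS) updates through a designed linear filter. We use their construction when $D\omega\to0$.

*Rates and regret.* Besbes et al. (2015) obtain minimax rates under a variation budget. Moroshko et al. (2015) and Jacobsen and Cutkosky (2024) bound the dynamic regret of online regression. Khodadadian (2026) gives upper and lower bounds for tracking drifting affine fixed points. These results concern the order of the error, often under weaker assumptions on the features than ours.

*Exact constants.* Least favorable Gaussian priors and water-filling are due to Pinsker (1980), and sharp adaptation to Efromovich and Pinsker (1984). The causal white-noise theory is that of Yovits and Jackson (1955) and Poor (1980). The slow-drift endpoint of our law is what that theory suggests. Dicker (2016) finds the exact minimax risk for a static target when sample size and dimension are proportional.

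*Random-matrix limits.* Xiao and Honig (2005) analyze exponentially windowed least squares in large systems. The closest earlier work is that of Vakili and Hassibi (2008, 2009), who derive equations for the limiting eigenvalue distribution of certain random Riccati recursions. Our formula (7) has the shape of a deterministic equivalent for a log-determinant (Hachem et al., 2007). Our proof exchanges samples for direct observations one at a time, in the spirit of the interpolation of Korada and Macris (2010). It also uses the innovation identity for kernel ridge regression (Zhdanov and Kalnishkan, 2013).

*What is new.* To our knowledge, no exact minimax tracking risk was known once the memory length is comparable to the dimension. The new tool is a shift identity (Lemma 1). It controls the variance of the newest prediction through the oldest sample, so no Riccati recursion has to be solved.

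## 3 Method

*Notation.* The stream is $y_t=x_t^\top w_t+\xi_t$ for $t\le n$, and the path $w_t\in\mathbb R^D$ is deterministic. The noise is i.i.d., centered, of variance $\sigma^2$, and independent of the features. It is Gaussian in all lower bounds.

The features are i.i.d. and centered, with $\mathbb E xx^\top=I$. For a fixed constant $c_0$, all symmetric $M$, and all $u>0$, we assume
$$\mathbb P\big(|x^\top Mx-\mathbb E x^\top Mx|>u\|M\|_F\big)\le2e^{-u/c_0}.\tag{2}$$
Independent sub-Gaussian entries satisfy (2) by the Hanson–Wright inequality (Rudelson and Vershynin, 2013). A known covariance $\Sigma$ is removed by whitening. Then $D$ is its rank and distances are measured in prediction units.

A predictor chooses $\hat w_t$ from the first $t-1$ samples. With $r_t=y_t-x_t^\top\hat w_t$, its risk is
$$\operatorname{Risk}(\hat w,w)=\frac1n\sum_{t\le n}\mathbb E r_t^2-\sigma^2=\frac1n\sum_{t\le n}\mathbb E\|\hat w_t-w_t\|^2 .$$

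*Windows.* A window is a real power series $g(z)=\sum_{i\ge0}g_iz^i$ with $g_0>0$ and $|g|\le1$ on the unit disc. It describes the scalar predictor whose residual is $(g*w)_t/g_0$, where $(g*w)_t=\sum_{i<t}g_iw_{t-i}$. Its *retention* and *price* are
$$q(g)=D\big(1-\|g\|_2^2\big),\qquad \kappa(g)=-2D\log g_0-q(g)\ge0 .$$

*Anchored solve.* Let $\Gamma$ be the $N\times N$ lower-triangular Toeplitz matrix of $g$, and set
$$K=(\Gamma^\top\Gamma)^{-1}-I .$$
Since $\|\Gamma\|\le1$, we have $K\succeq0$. With $h=1/g$, the entries $K_{st}=\sum_{i=1}^{\min(s,t)}h_{s-i}h_{t-i}-\mathbf 1_{s=t}$ do not depend on $N$.

Let $C_t$ be the $t\times t$ matrix with entries $K_{ss'}\,x_s^\top x_{s'}$. For an anchor $a$ and a margin $\varepsilon$, the filter is
$$\hat w_t=a+\sum_{s<t}K_{ts}\alpha_sx_s,\qquad \alpha=(\rho I+C_{t-1})^{-1}(y_s-x_s^\top a)_{s<t},\qquad \rho=1-q(g)+\varepsilon.\tag{3}$$
This is ridge regression over whole paths, centered at the constant path $a$. The window determines the ridge strength, and $\sigma$ does not enter.

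*Two windows.* The *exponential window* is
$$g(z)=\sqrt{1-\omega}\;\frac{1-z}{1-(1-\omega)z}.$$
It gives $K_{st}=\big(\omega+\omega^2(\min(s,t)-1)\big)/(1-\omega)$, so (3) is a random-walk Kalman filter.

The *minimax window* is $g=(1-z)\phi$, where $\phi$ is the outer function with $\phi(0)>0$ and $|\phi(z)|=1/\max(\omega,|1-z|)$ on the unit circle.

> **Algorithm 1: anchored path ridge.** Input: a window $g$. Set $N=D\lceil\log D\rceil$ and $\varepsilon=D^{-1/8}$.
>
> (i) Maintain $a_{t+1}=a_t+x_t(y_t-x_t^\top a_t)/(2D)$, starting from $a_1=0$.
>
> (ii) Every $N$ steps, start a new epoch. Discard the stored samples and refresh the anchor to the current $a_t$.
>
> (iii) Within an epoch, predict by (3).

With Cholesky updates, the cost is $O(D^2\log^2D)$ arithmetic operations per sample.

*Online calibration.* Call $H:\mathbb R\to[0,1)$ *admissible* if it is smooth, even, compactly supported, and $\int H<1$. Fix a countable library of admissible functions such that every admissible function is a uniform limit of members with supports in a common bounded interval. If $H$ is supported in $(-D/2,D/2)$, let $g_H$ be the outer window with $|g_H(e^{2\pi\mathrm if/D})|^2=1-H(f)$.

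The *calibrated filter* runs Algorithm 1, with anchor zero, for the first $\lfloor\log D\rfloor$ such members. It projects each estimate onto the ball of radius $\log D$ and predicts with a convex combination. The weights follow projected gradient descent on $r_t^2$ with step $t^{-1/2}$.

## 4 Theoretical Analysis

Lemma 1 is the identity behind the exponential price, and Theorem 2 converts it into a guarantee for every path. Theorem 3 optimizes the window and shows that no predictor does better. Theorem 5 treats general spectra and self-calibration. All proofs are in Appendix A.

**Lemma 1 (Shift identity).** *Let $\rho>0$ and $v_t=\det(\rho I+C_t)/\det(\rho I+C_{t-1})$. Suppose only that the features are i.i.d. with $\mathbb Exx^\top\preceq I$. For every $t$ there is a random matrix $0\preceq P\preceq K_{11}I$, independent of $x_1$, such that*
$$\mathbb E\log v_t=-2D\log g_0+\mathbb E\big[\log(\rho+x_1^\top Px_1)-\log\det(I+P)\big].$$
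*For $\rho$ as in (3), it follows that $\mathbb E\log v_t\le\kappa(g)+\varepsilon+DK_{11}^2/2$.*

**Theorem 2 (Transfer).** *Let $D\ge D_0(c_0)$, $D^{-1/8}\le\varepsilon\le1/2$, and $q(g)\le1$. Suppose that for some $T,m\ge1$,*
$$N\le TD,\qquad \max_{t\le N}K_{tt}\le m/D,\qquad Tm^2\le D^{1/4}.\tag{4}$$
*Then for every path, every anchor, and every $\sigma\ge0$, the filter (3) satisfies*
$$\sum_{t\le N}\mathbb Er_t^2\le e^{\kappa(g)+3\varepsilon}\Big(N\sigma^2+\sum_{t\le N}\big\|\big(g*(w-a)\big)_t\big\|^2\Big).\tag{5}$$
*Isotropy may be relaxed to $(1-\varepsilon/2)I\preceq\mathbb Exx^\top\preceq I$.*

For $\nu>0$ and $\sigma\ge0$, let $\mathcal M$ be the minimax risk, over all predictors, on the paths with $w_1=0$ and $\|w_{t+1}-w_t\|\le\nu$. These paths may be unbounded, and they include motion at constant velocity. Put
$$\mathcal R=\min_{\omega>0}\,e^{4D\omega/(3\pi)}\Big(\sigma^2+\frac{\nu^2}{\omega^2}\Big)-\sigma^2 .\tag{6}$$
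The minimizer $\omega^*$ is the positive root of $\sigma^2D\omega^3=\nu^2(3\pi/2-D\omega)$.

**Theorem 3 (Minimax window law).** *Let $D\to\infty$, and let $\nu>0$, $\sigma\ge0$, and $n$ vary with $D$ in any way such that $n\omega^*\to\infty$. Then*
$$\mathcal M/\mathcal R\to1 .$$
*If $D\omega^*$ is bounded away from zero, Algorithm 1 attains this risk with the minimax window at $\omega=(1-1/D)\omega^*$. If $D\omega^*\to0$, a filtered LMS recursion built from the same window attains it.*

**Corollary 4 (Exponential window).** *Fix $\sigma$, $D\nu$, and $\zeta=D\omega\in(0,2)$, and let $n/D\to\infty$. On the same paths, Algorithm 1 with the exponential window satisfies*
$$\sigma^2+\operatorname{Risk}\le e^{\zeta/2}\big(\sigma^2+\nu^2/\omega^2\big)+o(1).$$

The mean-field expression (1) is the leading part of this guarantee for small $\zeta$.

For general drift, measure frequency in cycles per $D$ samples. The spectrum of a path is the measure
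$$S_w(df)=\frac1{nD}\Big\|\sum_{t\le n}w_te^{2\pi\mathrm ift/D}\Big\|^2df,\qquad |f|\le D/2 .$$
For a finite symmetric measure $S$ whose absolutely continuous part has density $S_{\rm ac}$, define
$$R^*(S)=\min_{\tau>0}\;\tau\exp\Big\{\frac{\sigma^2}{\tau}-1+\int\log\Big(1+\frac{S_{\rm ac}(f)}\tau\Big)df\Big\}-\sigma^2.\tag{7}$$
The *Gaussian path with spectrum $S$* has $D$ independent centered stationary Gaussian coordinates. Each has covariance $k((s-t)/D)/D$, where $k(u)=\int\cos(2\pi fu)\,dS$.

**Theorem 5 (Spectral law).** *Fix $\sigma>0$ and $S$, and let $D\to\infty$.*

*(i) Let $n/D\to\infty$. On every sequence of uniformly bounded paths with $S_w\to S$ weakly, the calibrated filter has $\limsup\operatorname{Risk}\le R^*(S)$.*

*(ii) For every sequence of predictors there is such a sequence of paths, with $n=D^2$, on which $\liminf\operatorname{Risk}\ge R^*(S)$.*

*(iii) For the Gaussian path with spectrum $S$, let $b_t$ be the Bayes risk at time $t$. Then $\lim_{D\to\infty}\lim_{t\to\infty}b_t=R^*(S)$.*

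In particular, spectral lines cost nothing asymptotically, even when their frequencies are unknown.

**Corollary 6 (Adaptation to speed and smoothness).** *For $\beta,V,\sigma>0$,*
$$\sup\Big\{R^*(S):\int|2\pi f|^{2\beta}dS\le V\Big\}=\min_{\zeta>0}\;\exp\Big(\frac{4\beta^2\zeta}{\pi(2\beta+1)}\Big)\Big(\sigma^2+\frac V{\zeta^{2\beta}}\Big)-\sigma^2 .\tag{8}$$
*For fixed $D\nu$ and $\sigma>0$, and $n/D\to\infty$, the calibrated filter has risk at most $\mathcal R+o(1)$ on uniformly bounded paths of speed at most $\nu$.*

**Remark (Unknown covariance).** Theorem 5(i) does not need $\Sigma$ to be known. Use the first $n_0$ features for whitening, with $D\ll n_0\ll n$, and predict zero meanwhile. Their sample covariance has relative error $O(\sqrt{D/n_0})$ with probability at least $1-2e^{-D}$ (Vershynin, 2018, Theorem 4.6.1). Conditionally on this event, after a slight rescaling, the last sentence of Theorem 2 applies with $\varepsilon=\max\{D^{-1/8},(D/n_0)^{1/3}\}$.

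## 5 The Window Law in Numbers

The two endpoints of (6) are
$$\mathcal R\sim\Big(\frac{12}{\pi^2}\Big)^{1/3}(\sigma^2D\nu)^{2/3}\quad\text{as }\frac{D\nu}\sigma\to0,\qquad\qquad \mathcal R=\Big(\frac{2e}{3\pi}D\nu\Big)^2\quad\text{at }\sigma=0 .$$
For slow drift, the optimized excess in (1) exceeds the minimax risk by the factor $(3\pi/8)^{2/3}\approx1.115$. For fast drift it is smaller than any method can guarantee. The optimal $D\omega^*$ never exceeds $3\pi/2$.

| $D\nu/\sigma$ | $D\omega^*$ | minimax risk$/\sigma^2$ | optimized excess in (1)$/\sigma^2$ |
|---|---|---|---|
| 0.0135 | 0.094 | 0.062 | 0.067 |
| 0.157 | 0.471 | 0.357 | 0.347 |
| 0.680 | 1.18 | 1.20 | 0.921 |
| 2.36 | 2.36 | 4.44 | 2.11 |
| 12.7 | 4.24 | 59.5 | 6.49 |

*Table 1: Evaluations of the closed forms (not simulations).*

For Ornstein–Uhlenbeck drift, with $S(f)=Q/(\gamma^2+4\pi^2f^2)$, the integral in (7) equals $\sqrt{\gamma^2+Q/\tau}-\gamma$. As $\gamma,\sigma\to0$, the limiting Kalman error tends to $eQ/4$.

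## 6 Limitations

The risk is a time average, and the path is fixed before the features are drawn. The worst single time, or a target that reacts to the features, may have a different constant. Our assumptions exclude very sparse and temporally dependent features.

The spectral law uses only second-order information about the path, so further structure such as sparsity can permit a smaller error. Calibration is proved for bounded paths at a fixed positive noise level. The error terms are not optimized, and we have not tested the filters at moderate $D$.

## 7 Conclusion

Observing a target through random features multiplies the noise and lag of a scalar window by $e^{\kappa(g)}$. After optimizing the window, no predictor improves on this. The minimax window law, the spectral law, and the steady-state Kalman error all follow.

## Appendix A. Proofs of Section 4

Throughout, $D$ is large and $c$ denotes constants that depend only on $c_0$.

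*The working model.* Fix the features and a matrix $K\succeq0$. Let $u_1,\dots,u_N$ be centered jointly Gaussian vectors with $\operatorname{Cov}(u_s,u_t)=K_{st}I$. A *sample observation* at time $t$ is $x_t^\top u_t+\mathcal N(0,\rho)$. A *direct observation* is $u_t+\mathcal N(0,I)$. All these noises are independent. The model is an algebraic device, and the true path need not follow it.

The sample observations have covariance $\rho I+C$, where $C=C_N$. For $a=0$, the estimate (3) is the conditional mean of $u_t$ given the earlier sample observations, evaluated at the actual labels. If $P_t$ is the corresponding conditional covariance, then $v_t=\rho+x_t^\top P_tx_t$.

For observations with covariance $\Xi$ and assigned values $o$, call $o^\top\Xi^{-1}o$ their *energy*. Appending an observation with conditional covariance $\Theta$ and residual $e$ multiplies $\det\Xi$ by $\det\Theta$ and adds $e^\top\Theta^{-1}e$ to the energy. Hence
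$$\det(\rho I+C)=\prod_tv_t,\qquad y^\top(\rho I+C)^{-1}y=\sum_tr_t^2/v_t .\tag{9}$$
Under (4), every $D\times D$ block of every conditional covariance of $u$ has operator norm at most $m/D$.

### A.1 Proof of Lemma 1 (shift identity)

Let $\Xi$ be the covariance of the sample observations at times $2,\dots,t$, and let $P$ be the conditional covariance of $u_1$ given them. Appending the sample observation at time 1 gives
$$\det(\rho I+C_t)=(\rho+x_1^\top Px_1)\det\Xi .$$

Now append the direct observation at time 1 instead, and compute the joint determinant in both orders. The matrix $I+K$ has the Toeplitz Cholesky factor $\Gamma^{-1}$. Its first entry is therefore $g_0^{-2}$, and the Schur complement of that entry is $I+K$ in one dimension fewer. So, given the direct observation, $(u_2,\dots,u_t)$ has the prior covariance of $(u_1,\dots,u_{t-1})$. This yields
$$\det(I+P)\det\Xi=g_0^{-2D}\det(\rho I+C'_{t-1}),$$
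where $C'_{t-1}$ is $C_{t-1}$ built from $x_2,\dots,x_t$. It has the law of $C_{t-1}$. Dividing the two displays and taking expected logarithms proves the identity.

For the bound, use $\log s\le s-1$, $\mathbb E[x_1^\top Px_1\mid P]\le\operatorname{tr}P$, and $\log\det(I+P)\ge\operatorname{tr}P-DK_{11}^2/2$. ∎

### A.2 Replacing direct observations by samples

**Lemma 7.** *Let $\varepsilon$ and the features be as in Theorem 2. Let $K\succeq0$ be any matrix satisfying (4), and put $q_t=D[K(I+K)^{-1}]_{tt}$. Suppose $\rho\ge0$ and $\rho+q_t\ge1+\varepsilon$ for all $t$. Then there is an event $\Omega$, depending only on the features, with $\mathbb P(\Omega^c)\le\exp(-D^{1/20})$, on which $\rho I+C$ is invertible. For every path and every $\sigma$,*
$$\mathbb E\big[\mathbf 1_\Omega\,y^\top(\rho I+C)^{-1}y\big]\le N\sigma^2+\sum_{s,t}[(I+K)^{-1}]_{st}\,w_s^\top w_t .\tag{10}$$

**Proof.** *Stage $t$* consists of the sample observations at times up to $t$ and the direct observations at later times. *Cavity $t$* omits time $t$. Thus stages $t-1$ and $t$ each add one observation to cavity $t$.

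Let $M_{ts}$ be the $(t,s)$ block of the conditional covariance of $u$ given cavity $t$, and let $B_t=M_{tt}$. These matrices depend only on $x_1,\dots,x_{t-1}$. Define
$$\Omega_t=\{\rho+x_i^\top B_ix_i\ge1+m/D\text{ for all }i\le t\},\qquad\Omega=\Omega_N .$$
By induction, the observations of stage $t$ have an invertible covariance on $\Omega_t$, even if $\rho=0$.

*Step 1 (energy).* Assign the value $y_i$ to each sample observation and the value $w_i$ to each direct observation. Let $Q_t$ and $Q_t^\circ\ge0$ be the energies of stage $t$ and cavity $t$. Let $e_t$ be $w_t$ minus the conditional mean of $u_t$ given cavity $t$. Then
$$Q_{t-1}=Q_t^\circ+e_t^\top(I+B_t)^{-1}e_t,\qquad Q_t=Q_t^\circ+\frac{(x_t^\top e_t+\xi_t)^2}{\rho+x_t^\top B_tx_t}.$$
Since the path is deterministic, $e_t$ and $Q_t^\circ$ depend only on the first $t-1$ samples. Conditioning on those samples,
$$\mathbb E[\mathbf 1_{\Omega_t}Q_t\mid\text{past}]\le\mathbf 1_{\Omega_{t-1}}\Big(Q_t^\circ+\frac{\|e_t\|^2+\sigma^2}{1+m/D}\Big)\le\mathbf 1_{\Omega_{t-1}}Q_{t-1}+\sigma^2 .$$
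Iterating gives (10), because $Q_0$ is the double sum there.

*Step 2 (probability).* Apply (2) conditionally with $u=D^{1/16}$, and take a union bound. Outside an event of probability $\exp(-D^{1/20})$, for all $t$ and $s$,
$$x_t^\top B_tx_t\ge(1-\varepsilon/2)\operatorname{tr}B_t-umD^{-1/2},\qquad \|M_{ts}^\top x_t\|^2\le\|M_{ts}\|_F^2+um^2D^{-3/2}.$$
We show that these inequalities and $\Omega_{s-1}$ imply $\Omega_s$.

Let $Z_t$ be the trace of the conditional covariance of $u_s$ given stage $t$. Then $Z_0=q_s$, and for $t<s$,
$$Z_t-Z_{t-1}=\operatorname{tr}\big(M_{ts}^\top(I+B_t)^{-1}M_{ts}\big)-\frac{\|M_{ts}^\top x_t\|^2}{\rho+x_t^\top B_tx_t}\ge\frac{\|M_{ts}\|_F^2-\|M_{ts}^\top x_t\|^2}{1+m/D}.$$
Summing and using (4) gives $Z_{s-1}\ge q_s-Num^2D^{-3/2}\ge q_s-D^{-3/16}$. Cavity $s$ is contained in stage $s-1$, so $\operatorname{tr}B_s\ge Z_{s-1}$. Therefore
$$\rho+x_s^\top B_sx_s\ge(1-\varepsilon/2)(1+\varepsilon)-2D^{-3/16}\ge1+\varepsilon/4-2D^{-3/16}\ge1+m/D .\qquad∎$$

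### A.3 Proof of Theorem 2 (transfer)

By translation, take $a=0$. Since $K(I+K)^{-1}=I-\Gamma^\top\Gamma$, we have $q_t\ge q(g)$. Lemma 7 and (9) give
$$\mathbb E\Big[\mathbf 1_\Omega\sum_tr_t^2/v_t\Big]\le\mathcal E:=N\sigma^2+\sum_{t\le N}\|(g*w)_t\|^2 .\tag{11}$$

*Step 1 (the denominators).* Let $\Sigma=\mathbb Exx^\top$. Deleting one sample increases $P_t$ by a rank-one matrix of norm at most $m/D$. Replacing one feature vector therefore changes $\operatorname{tr}(\Sigma P_t)$ by at most $m/D$.

By (4), both $\sqrt N\,m/D$ and $\|P_t\|_F$ are at most $D^{-3/8}$. The bounded-differences inequality and (2) then give
$$\mathbb P\big(|v_t-\mathbb Ev_t|>2uD^{-3/8}\big)\le2e^{-2u^2}+2e^{-u/c_0}.$$
Since $v_t\ge\rho\ge D^{-1/8}$, Lemma 1 yields
$$\log\mathbb Ev_t\le\mathbb E\log v_t+\mathbb E|v_t-\mathbb Ev_t|/\rho\le\kappa(g)+\varepsilon+cD^{-1/4}.$$
Let $\Omega'=\Omega\cap\{\max_tv_t\le e^{\kappa(g)+2\varepsilon}\}$. Taking $u=D^{1/16}$ shows that $\Omega'$ fails with probability at most $2\exp(-D^{1/20})$. By (11), its contribution to $\sum_t\mathbb Er_t^2$ is at most $e^{\kappa(g)+2\varepsilon}\mathcal E$.

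*Step 2 (the exceptional event).* By (9), always
$$\sum_tr_t^2\le\Big(1+\frac m{\rho D}\sum_t\|x_t\|^2\Big)\|y\|^2 .$$
Given the features, $\|y\|^2$ has mean $\sum_t(x_t^\top w_t)^2+N\sigma^2$. Assumption (2) gives $\mathbb E(x^\top w_t)^4\le c\|w_t\|^4$ and $\mathbb E\|x\|^8\le cD^4$. Also $\sum_t\|w_t\|^2\le(1+\operatorname{tr}K)\mathcal E$.

By Hölder's inequality, the complement of $\Omega'$ contributes at most $D^{c}\exp(-D^{1/20}/4)\,\mathcal E\le\varepsilon\mathcal E$. This proves (5). ∎

### A.4 Gaussian paths

Put
$$\Lambda(\rho)=\min_{\tau>0}\Big\{\log\tau+\frac\rho\tau-1+\int\log(1+S_{\rm ac}/\tau)\Big\},$$
so that $\sigma^2+R^*(S)=e^{\Lambda(\sigma^2)}$. The objective is convex in $\log\tau$, and its minimizer $\tau(\rho)$ solves
$$\frac\rho\tau+\int\frac{S_{\rm ac}}{\tau+S_{\rm ac}}=1 .\tag{12}$$
Consequently $\Lambda'(\rho)=1/\tau(\rho)$, and $\Lambda(\rho)-\log\rho\to0$ as $\rho\to\infty$.

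For a Gaussian path, the working model with $K_{st}=k((s-t)/D)/D$ and $\rho=\sigma^2$ is the true model. Thus $\sigma^2+b_t=\mathbb Ev_t$. By stationarity, $b_t$ is nonincreasing.

**Lemma 8.** *Let $S$ have a bounded, compactly supported density, also written $S$, and let $N=O(D)$. For each $\rho>0$,*
$$\liminf N^{-1}\mathbb E\log\det(\rho I+C)\ge\Lambda(\rho).\tag{13}$$
*If $\sigma>0$, or if $\sigma=0$ and $\{S>0\}$ has Lebesgue measure greater than one, then $\liminf N^{-1}\sum_{t\le N}b_t\ge R^*(S)$.*

**Proof.** Fix $\tau<\tau(\rho)$. We apply Lemma 7 to $K/\tau$ and $\rho/\tau$, with $\varepsilon=D^{-1/8}$.

The quantity $q_t/D$ is the variance of one coordinate given direct observations at times $1,\dots,N$. It is at least the variance given direct observations at all integer times, which is $D^{-1}\int S/(\tau+S)$. So the margin condition follows from (12). Taking $w=0$ and unit noise in (10) gives
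$$\mathbb E\big[\mathbf 1_\Omega\operatorname{tr}(\rho I+C)^{-1}\big]\le N/\tau .\tag{14}$$
For $\rho>0$, it follows that $\limsup N^{-1}\mathbb E\operatorname{tr}(\rho I+C)^{-1}\le\Lambda'(\rho)$. Now (13) follows from Fatou's lemma and the identity
$$N^{-1}\log\det(\rho I+C)=\log\rho+\int_\rho^\infty\Big(\frac1\lambda-N^{-1}\operatorname{tr}(\lambda I+C)^{-1}\Big)d\lambda,$$
whose integrand is nonnegative.

By (9) and the arithmetic–geometric mean inequality,
$$\sigma^2+N^{-1}\sum_tb_t\ge\mathbb E\det(\sigma^2I+C)^{1/N}.$$
For $\sigma>0$, Jensen's inequality and (13) finish the proof.

For $\sigma=0$, the support condition gives $\tau(0)>0$, so (14) holds at $\rho=0$ for some $\tau>0$. On the corresponding event $\Omega$, for every $\lambda>0$,
$$\log\det C\ge\log\det(\lambda I+C)-\lambda\operatorname{tr}C^{-1}.$$
The variable $N^{-1}\log\det(\lambda I+C)$ is bounded in $L^2$, and $\Lambda(\lambda)\ge\Lambda(0)$. Hence $N^{-1}\mathbb E[\log\det C\mid\Omega]\ge\Lambda(0)-\lambda/\tau-o(1)$. Apply Jensen's inequality conditionally on $\Omega$, and let $\lambda\to0$. ∎

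**Lemma 9 (Least favorable spectra).** *Let $\beta,V>0$ and $\sigma\ge0$, and let $\zeta$ minimize the right side of (8). For $M\ge2$ put*
$$q=\frac{2\beta\zeta}{\pi(2\beta+1)},\qquad\tau_*=\sigma^2+\frac V{\zeta^{2\beta}},\qquad S_M(f)=\Big(1-\frac1M\Big)\tau_*\min\Big\{\Big(\Big|\frac\zeta{2\pi f}\Big|^{2\beta}-1\Big)_+,\,M\Big\}.$$
*Then $q\tau_*=V\zeta^{-2\beta}$ and $\int|2\pi f|^{2\beta}S_M\le(1-1/M)V$. As $M\to\infty$, $R^*(S_M)$ increases to $\tau_*e^{2\beta q}-\sigma^2$, which is the right side of (8).*

**Proof.** The first identity is the first-order condition for $\zeta$. For the limiting density $S_\infty$, direct integration gives
$$\int\frac{S_\infty}{\tau_*+S_\infty}=q,\qquad\int\log\Big(1+\frac{S_\infty}{\tau_*}\Big)=(2\beta+1)q,\qquad\int|2\pi f|^{2\beta}S_\infty=q\tau_*\zeta^{2\beta}=V .$$
Since $\sigma^2/\tau_*=1-q$, the number $\tau_*$ solves (12), and the minimum value is $\log\tau_*+2\beta q$.

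The objectives for $S_M$ increase with $M$ and tend to infinity at both ends of $(0,\infty)$. At $\sigma=0$ this uses $q=1$, which makes the support of $S_M$ have length $1+1/(2\beta)$. The minima therefore converge, by Dini's theorem. ∎

### A.5 Proof of Theorem 3 and Corollary 4 (window laws)

Write $V=(D\nu)^2$, and use the notation of Lemma 9 with $\beta=1$ and $\zeta=D\omega^*$. Then $q\le1$ and
$$q\tau_*=(\nu/\omega^*)^2,\qquad \mathcal R=\tau_*(e^{2q}-1+q)\in[3q\tau_*,\,8q\tau_*].\tag{15}$$
By passing to subsequences, we may assume that $\zeta$ is bounded below (the *fast case*) or tends to zero (the *slow case*).

*Step 1 (the windows).* For the minimax window at rate $\omega$, the quantities $1-\|g\|_2^2$ and $-2\log g_0$ are the circle averages of $(1-|1-z|^2/\omega^2)_+$ and $\log_+(\omega^2/|1-z|^2)$. Therefore
$$q(g)=\frac{2D\omega}{3\pi}\big(1+O(\omega^2)\big),\qquad\kappa(g)=\frac{4D\omega}{3\pi}\big(1+O(\omega^2)\big).$$
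In particular, $q(g)\le1$ at $\omega=(1-1/D)\omega^*$. For the exponential window, $q(g)=D\omega/(2-\omega)$ and $\kappa(g)=D\omega/2+O(D\omega^2)$.

Both windows have the form $g=(1-z)\phi$, with $\phi$ and $1/\phi$ bounded and analytic. On the circle,
$$\max(\omega,|1-z|)^2\le|\phi|^{-2}\le|1-z|^2+2\omega^2 .$$
The lower bound gives $\|\phi\|_\infty\le1/\omega$ and $\|\phi\|_2^2\le1/\omega$.

To check (4), let $p(z)=1-z^tD^{-1}\sum_{i<D}z^i$. The polynomial $p/(1-z)$ has at most $t+D$ coefficients, all in $[0,1]$. The function $hp$ is bounded and analytic, and its first $t$ coefficients are those of $h=1/g$. Thus
$$1+K_{tt}\le\|hp\|_2^2\le\|p\|_2^2+2\omega^2\|p/(1-z)\|_2^2\le1+1/D+2\omega^2(t+D).$$
So (4) holds with $T=\lceil\log D\rceil$ and $m=O(\log D)$.

*Step 2 (upper bound, fast case).* By (2) and the Cauchy–Schwarz inequality, $\mathbb E\|x\|^2(x^\top e)^2\le2D\|e\|^2$ for every fixed $e$. Hence $A_t=\mathbb E\|a_t-w_t\|^2$ satisfies
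$$A_{t+1}\le\Big(1+\frac1{4D}\Big)\Big[\Big(1-\frac1{2D}\Big)A_t+\frac{\sigma^2}{4D}\Big]+(1+4D)\nu^2 .$$
By induction, $A_t\le A:=2\sigma^2+20V$.

Within an epoch, $g*(w-a)=\phi*d$, where $d_1=w_1-a$ and $d_t=w_t-w_{t-1}$ in the epoch's own indexing. The anchor is independent of the epoch's samples. Apply Theorem 2 to each of the at most $1+n/N$ epochs. Bound the contribution of $d_1$ using $\|\phi\|_2$ and the rest using $\|\phi\|_\infty$. Minkowski's inequality gives
$$\sigma^2+\operatorname{Risk}\le e^{\kappa(g)+3\varepsilon}\Big[\sigma^2+\Big(\frac\nu\omega+\sqrt{\frac A\omega\Big(\frac1n+\frac1N\Big)}\Big)^2\Big].$$
The square root is $o(\sqrt A)$, which proves Corollary 4. In the fast case $A$ and $\sigma^2$ are $O(\mathcal R)$ by (15), so the minimax window has risk at most $(1+o(1))\mathcal R$.

*Step 3 (upper bound, slow case).* Use the recursion
$$\hat w_t=-g_0^{-1}\sum_{1\le i<t}g_i\,\big(\hat w_{t-i}+x_{t-i}r_{t-i}\big).$$
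Here $\hat w_t+x_tr_t=w_t+\eta_t$, where $\eta_t=(x_tx_t^\top-I)(w_t-\hat w_t)+x_t\xi_t$. The $\eta_t$ are martingale differences, and $\mathbb E\|\eta_t\|^2\le D\sigma^2+2D\,\mathbb E\|w_t-\hat w_t\|^2$. Moreover,
$$g_0(w_t-\hat w_t)=(g*w)_t+\sum_{1\le i<t}g_i\eta_{t-i}.$$
By orthogonality and $w_1=0$,
$$\operatorname{Risk}\le g_0^{-2}\nu^2/\omega^2+\kappa'(\sigma^2+2\operatorname{Risk}),\qquad\kappa'=D\big(\|g\|_2^2/g_0^2-1\big)\le D\big(e^{\kappa(g)/D}-1\big).$$
Since $\kappa(g)\to0$ and $g_0\to1$, the risk is at most $(1+o(1))(\nu^2/\omega^2+\kappa(g)\sigma^2)\le(1+o(1))\mathcal R$.

*Step 4 (Gaussian lower bound).* From now on $\omega=\omega^*$. Fix $M\ge2$ and $T\ge48M^3$, and put $N=\lceil T/\omega\rceil$. Let $u$ be the Gaussian path with spectrum $S_M$. We claim that
$$N^{-1}\sum_{t\le N}b_t\ge(1-\delta_M-o(1))\mathcal R,\tag{16}$$
where $\delta_M$ does not depend on $T$ and tends to zero as $M\to\infty$.

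In the fast case, rescale so that $V=1$, which makes $\sigma$ bounded. The minimax risk is nondecreasing in $\sigma$, because a predictor can add noise, and $\mathcal R$ is continuous in $\sigma$. It therefore suffices to prove the theorem's lower bound for each fixed $\sigma\ge0$. Lemmas 8 and 9 then give (16).

In the slow case, note that the posterior covariance is an operator convex function of the information matrix of the data. Replacing each $x_tx_t^\top$ by its mean $I$ can therefore only decrease $b_t$. Each coordinate is then observed in white noise, and the Kolmogorov–Szegő formula for the one-step prediction error gives
$$b_t\ge D\sigma^2\Big(\exp\Big\{\frac1D\int\log(1+S_M/\sigma^2)\Big\}-1\Big)\ge\sigma^2\int\log(1+S_M/\tau_*).$$
By scaling, the last integral is $3q(1-\delta_M)$, with $\delta_M\to0$ independent of $\zeta$. Since $\mathcal R\sim3q\sigma^2$, claim (16) follows.

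*Step 5 (enforcing the speed limit).* Put $B^2=3M\nu^2/\omega^2$, which is at most $M\mathcal R$ by (15). Then
$$\mathbb E\|u_t\|^2\le B^2/2,\qquad\mathbb E\|u_{t+1}-u_t\|^2\le(1-1/M)\nu^2 .$$
Let $X_t$ be either of these squared norms divided by its mean. The coordinates are independent and have angular frequencies at most $\omega$. Hence $\operatorname{Var}X_t=2/D$ and $\mathbb E(X_{t+1}-X_t)^2\le4\omega^2/D$. Summing increments gives $\mathbb E\max_{t\le N}|X_t-1|=O(T/\sqrt D)$. With probability $1-o(1)$, therefore,
$$\|u_t\|\le B\quad\text{and}\quad\|u_{t+1}-u_t\|\le\Big(1-\frac1{4M}\Big)\nu\qquad\text{for all }t\le N.\tag{17}$$

Let $\chi_t\in[0,1]$ rise linearly from 0 to 1 over the first $\lceil\sqrt T/\omega\rceil$ steps, and fall back in the same way over the last ones. Define a block to be $(\chi_tu_t)_{t\le N}$ if (17) holds, and zero otherwise. The taper adds at most $B\omega/\sqrt T\le\nu/(4M)$ to the speed. Concatenating independent blocks and padding with zeros gives a prior supported on the class.

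All these paths lie in the ball of radius $B$, so we may assume that the predictor does too. Data from earlier blocks are independent of the current block. Labels generated by $\chi u$ can be simulated from labels generated by $u$, by scaling and adding noise. At a time with $\chi_t=1$, the expected loss is thus at least
$$b_t-\mathbb E\big[(B+\|u_t\|)^2\,\mathbf 1_{(17)\text{ fails}}\big]=b_t-o(B^2).$$
The other times form a fraction $O(T^{-1/2})$ of each block, and $b_t\le B^2$. The padding is negligible because $n\omega\to\infty$. By (16),
$$\liminf\mathcal M/\mathcal R\ge1-\delta_M-O(M/\sqrt T).$$
Let $T\to\infty$ and then $M\to\infty$. ∎

### A.6 Proof of Theorem 5 (spectral law)

*Step 1 (variational form).* For measurable $H:\mathbb R\to[0,1]$, put
$$\Phi(H,S)=\exp\Big\{\int\big(-H-\log(1-H)\big)df\Big\}\Big(\sigma^2+\int(1-H)\,dS\Big).$$
We use $\log A=\min_\tau(\log\tau+A/\tau-1)$, together with
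$$\min_{0\le H\le1}\big\{(1-H)s/\tau-H-\log(1-H)\big\}=\log(1+s/\tau),$$
where the minimum is attained at $H=s/(\tau+s)$. These identities show that $\Phi(H,S)\ge\sigma^2+R^*(S)$.

Equality holds for $H^*=S_{\rm ac}/(\tau(\sigma^2)+S_{\rm ac})$, redefined as 1 on a Lebesgue-null set carrying the singular part of $S$. By (12), $\int H^*<1$.

Truncate $H^*$ at $1-\delta$. Then approximate it in $L^1(df+dS)$ by smooth, even, compactly supported functions with values in $[0,1-\delta]$. The integrands of $\Phi$ are Lipschitz on this range. Letting $\delta\to0$ shows that the infimum of $\Phi(H,S)$ over the library equals $\sigma^2+R^*(S)$.

*Step 2 (one library member).* Fix $H$. Its window has
$$q(g_H)=\int H,\qquad\kappa(g_H)=\int\big(-H-\log(1-H)\big),\qquad DK_{tt}\le\int\frac H{1-H},$$
so Theorem 2 applies. For a finitely supported path, Parseval's identity gives
$$\sum_{t\ge1}\|(g_H*w)_t\|^2=\sum_t\|w_t\|^2-\sum_{s,t}\hat H_{s-t}\,w_s^\top w_t,\qquad \hat H_j=\frac1D\int H(f)e^{2\pi\mathrm ifj/D}df.\tag{18}$$
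Since $H$ is smooth, $\sum_j|j||\hat H_j|=O(D)$.

For the whole path, (18) equals $n\int(1-H)\,dS_w$. Summing (18) over the epochs omits only the pairs that straddle an epoch boundary. For bounded paths these contribute $O(Dn/N)=o(n)$. Thus this member has $\sigma^2+\operatorname{Risk}\le\Phi(H,S)+o(1)$. Projection onto the ball of radius $\log D$ does not increase its risk once that ball contains the path.

*Step 3 (aggregation).* Projected gradient descent on the simplex with step $t^{-1/2}$ has regret at most $\sqrt n+\frac12\sum_tt^{-1/2}\|\nabla_t\|^2$ on convex losses (Zinkevich, 2003). Here $\mathbb E\|\nabla_t\|^2=O(\log^5D)$, by the fourth-moment bound in A.3. The expected regret is therefore $o(n)$. With Steps 1 and 2, this proves (i).

*Step 4 (Bayes risk).* Apply Theorem 2 and (18) to one epoch of the Gaussian path. The expectation of (18) is $N\big(\int(1-H)\,dS+o(1)\big)$. Since $b_t$ decreases to a limit $b_\infty$, Step 1 gives $\limsup_Db_\infty\le R^*(S)$.

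For the lower bound, first let $S$ have a bounded, compactly supported density. Split a long stream into blocks of length $TD$, with $T$ an integer. Write $C_n=C^\circ+E$, where $C^\circ$ is the block-diagonal part.

The function $s\mapsto\log\det(\sigma^2I+C^\circ+sE)$ has derivative zero at $s=0$. Its second derivative on $[0,1]$ is at least $-\|E\|_F^2/\sigma^4$. Since $\mathbb E(x_s^\top x_t)^2=D$ for $s\ne t$,
$$\frac1n\mathbb E\|E\|_F^2\le\frac1D\sum_{j\in\mathbb Z}k(j/D)^2\min\Big(1,\frac{|j|}{TD}\Big)\longrightarrow\int k(u)^2\min(1,|u|/T)\,du=:\epsilon_T .$$
The limit as $D\to\infty$ uses Parseval's identity $D^{-1}\sum_jk(j/D)^2=\int k^2<\infty$.

By Jensen's inequality, $n^{-1}\sum_{t\le n}\log(\sigma^2+b_t)\ge n^{-1}\mathbb E\log\det(\sigma^2I+C_n)$. Let $n\to\infty$ and apply (13) to the blocks. This gives
$$\liminf_D\log(\sigma^2+b_\infty)\ge\Lambda(\sigma^2)-\epsilon_T/(2\sigma^4),$$
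and $\epsilon_T\to0$ as $T\to\infty$.

A general Gaussian path is the sum of a path with density $\min(S_{\rm ac},M)\mathbf 1_{|f|\le M}$ and an independent remainder. Revealing the remainder cannot increase the Bayes risk. Letting $M\to\infty$, with Dini's theorem as in Lemma 9, proves (iii).

*Step 5 (individual paths).* Take the Gaussian path with $n=D^2$. By chi-square tails, it stays in a fixed ball with probability $1-o(1)$.

Let $\varphi$ be constant, or smooth with compact support. Then $\int\varphi\,dS_w$ is an average of $D$ independent terms of bounded variance. Its mean tends to $\int\varphi\,dS$, as in Step 4. Hence $S_w\to S$ weakly in probability.

Restrict the prior to sets of probability $1-o(1)$ on which the path stays in the ball and this convergence is uniform. Projecting a predictor onto the ball can only help it on these sets, and the projected predictor loses only $o(1)$ outside them. Its average risk under the full prior is at least $b_\infty$. So some path in each set has risk at least $R^*(S)-o(1)$, which proves (ii). ∎

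### A.7 Proof of Corollary 6

Lemma 9 shows that the left side of (8) is at least the right side. For the reverse inequality, use $\sigma^2+R^*(S)\le\Phi(H,S)$ with $H=(1-|2\pi f/\zeta|^{2\beta})_+$.

Now take bounded paths of speed at most $\nu=\sqrt V/D$. Extend each to zero at both ends in $O(D)$ steps at the same speed. This changes $S_w$ by $o(1)$ in total variation, and the extended spectrum satisfies $\int4D^2\sin^2(\pi f/D)\,dS_w\le V$.

The spectra are therefore tight, and every limit point satisfies $\int(2\pi f)^2dS\le V$. Apply Theorem 5(i) along subsequences, and then (8) with $\beta=1$. ∎
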